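\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Desc}{Desc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\LARGE\bf Attainable Cram\'er-Rao type Bounds\\
near the Random Limit\\ under Partial Commutativity\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct $n$-parameter quantum models whose attainable Cram\'er-Rao type bound exceeds the Nagaoka-Hayashi bound by a factor of order $n/\log^2 n$. The factor can never exceed $n$. In these models the SLDs commute on the support of the state, yet no measurement improves on a random measurement by more than $O(\log^2 n)$. With $k^2\log^2 n$ in place of $\log^2 n$, we can also make any $k$ parameters jointly estimable at the SLD bound. The same construction gives PPT states with nearly maximal entanglement of formation.
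\end{abstract}

\section{Introduction}
When several parameters of a quantum state are estimated from one copy, the SLD Cram\'er-Rao inequality $V\ge J^{-1}$ is in general not attainable. The true limit is the attainable Cram\'er-Rao type bound $C(g)$, the infimum of $\tr gV$ over locally unbiased measurements. Hayashi expressed it as an infinite dimensional linear program. He also found the best random measurement, which measures one randomly chosen SLD. For $n$ parameters it loses at most a factor $n$ against the SLD bound. It is optimal exactly under his randomness condition. See Ref.~1. Anticommuting SLDs give such models for every $n$. See Ref.~2. In a model of this kind, the incompatibility is already visible in every pair of parameters.

The linear program is rarely solvable, so $C(g)$ is usually replaced by a relaxation. The standard ones are the SLD bound, the Holevo bound and the Nagaoka-Hayashi bound. See Refs.~3, 4, 5. The last is the strongest of the three. It is a semidefinite program, and it is commonly used as the measure of single-copy precision, for example in Ref.~6. A related test is partial commutativity, which asks that the SLDs commute on the support of the state. It is necessary for attaining the SLD bound, and it is sufficient for pure states. See Refs.~7, 8, 9.

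These tests are known to be inexact. Hayashi and Ouyang wrote $C(g)$ as an optimization over a separable cone and found a gap to the Nagaoka-Hayashi bound numerically. See Ref.~10. Gaps occur already with two parameters. See Ref.~11. Deciding exact attainability is NP-hard, even for models in which the three relaxations coincide. See Ref.~12. These results leave open whether the relaxations give the right order of magnitude. We know of no earlier proof that the ratio of $C(g)$ to the Nagaoka-Hayashi bound is unbounded.

In this paper we show that the ratio can be $n$ up to logarithmic factors. Our models are partially commutative, and all three relaxations equal the SLD bound for every weight. Every two-parameter submodel attains the SLD bound exactly. Nevertheless, the random measurement of Ref.~1 is optimal within a factor $O(\log^2 n)$ for every weight. Testing submodels with more parameters does not repair this. Thus a model can pass all of these tests of compatibility and still be almost as incompatible as a model can be.

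Our construction pairs an orthogonal representation of a graph with operators that commute according to the graph. This device appears in bounds for Pauli observables by the Lov\'asz number and in Hrube\v{s}'s composition formulas. See Refs.~13, 14. The classical analogue of our result is Feige's nearly linear gap for the Lov\'asz number. See Ref.~15. Our graph comes from orthogonality in the cube, studied by Frankl and R\"odl. See Ref.~16. The known norm estimate for graph products depends on the clique number, which is far too large here. See Ref.~17. We use instead a recursion modelled on the one for deformed commutation relations in Ref.~18. The main point is to drive this recursion by an inequality that holds for nonnegative functions only.

In \S\ref{sec:def}, the bounds are defined. In \S\ref{sec:random}, we recall the random limit and state the main theorem. In \S\ref{sec:lp}, a Lagrange multiplier is obtained from a relaxed randomness condition. In \S\ref{sec:comp}, we give conditions for compatibility. In \S\ref{sec:model}, the model is assembled from an existence theorem for matrices. That theorem is proved in Appendices \ref{app:cube} and \ref{app:proof}.

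Throughout, Hilbert spaces of models are finite dimensional. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, $\|\cdot\|$ the operator norm of a matrix, and $\Pi_E$ the orthogonal projection onto $E$. Logarithms are natural.

\section{SLD inner product and relaxed bounds}\label{sec:def}
An $n$-parameter model is a smooth family of states $\rho_\theta$, with $\theta$ near $0\in\R^n$ and linearly independent derivatives at $0$. Put $\rho=\rho_0$, and let $\partial_v\rho$ be the derivative at $0$ in the direction $v$. The SLDs are selfadjoint operators $X(v)=\sum_i v_iX_i$ with
\[
\partial_v\rho=\tfrac12\bigl(\rho X(v)+X(v)\rho\bigr).
\]
The SLD inner product has the matrix $J_{ij}=\mathrm{Re}\tr\rho X_iX_j$.

\begin{defi}\rm
A measurement (POVM) $M$ with outcomes in $\R^n$ is {\it locally unbiased} if
\[
\int x\,\tr\rho M(dx)=0,\qquad \int x\,\tr(\partial_v\rho) M(dx)=v\quad(v\in\R^n).
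\]
Its covariance matrix is $V(M)=\int xx^T\tr\rho M(dx)$. Let $\cV$ be the set of finite covariance matrices of such measurements. For a real matrix $g\ge0$, put $C(g)=\inf_{V\in\cV}\tr gV$.
\end{defi}

\begin{defi}\rm
The {\it Nagaoka-Hayashi bound} $C^{NH}(g)$ is the infimum of $\sum_{i,j}g_{ij}\tr\rho Z_{ij}$ over selfadjoint operators $Y_i$ and $Z_{ij}=Z_{ji}$ such that
\[
\tr\rho Y_i=0,\qquad \tr(\partial_j\rho)Y_i=\delta_{ij},\qquad [Z_{ij}]_{i,j}\ge[Y_iY_j]_{i,j}.
\]
The last inequality is between $n\times n$ block matrices.
\end{defi}

Let $C^S(g)=\tr gJ^{-1}$ be the SLD bound and $C^H(g)$ the Holevo bound. We use only the following known facts about them. See Refs.~3, 5, 10.
\begin{equation}\label{chain}
V\ge J^{-1}\quad(V\in\cV),\qquad C^S(g)\le C^H(g)\le C^{NH}(g)\le C(g).
\end{equation}
All four bounds are covariant under linear changes of the parameters. Unless stated otherwise, we choose coordinates in which $J=I$.

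\begin{defi}\label{def:k}\rm
The model is {\it $k$-compatible} if, for every $k$-dimensional subspace $E\subset\R^n$, there is a measurement $M_E$ with outcomes in $E$ such that
\[
\int x\,\tr\rho M_E(dx)=0,\qquad \int x\,\tr(\partial_v\rho) M_E(dx)=\Pi_Ev\quad(v\in\R^n),
\]
and $V(M_E)=\Pi_E$.
\end{defi}
In words, any $k$ linear combinations of the parameters can be estimated jointly at the SLD bound, whether or not the remaining parameters are known.

\section{Random limit}\label{sec:random}
Let $e_1,\dots,e_n$ be an orthonormal basis and $(w_i)$ a positive probability vector. Choose $i$ with probability $w_i$, measure $X(e_i)$, and report the outcome multiplied by $e_i/w_i$. This measurement is locally unbiased, with covariance $\sum_ie_ie_i^T/w_i$. By adding independent noise to the output, we obtain every element of
\[
\cV_R:=\{V>0\mid \tr V^{-1}\le1\}.
\]
The minimal elements of this set form the random limit of Ref.~1. Optimizing the basis and the probabilities gives
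\begin{equation}\label{randomlimit}
C(g)\le(\tr\sqrt g)^2\le n\,C^S(g).
\end{equation}

\begin{prop}\label{prop:k}
A $k$-compatible model satisfies $C(g)\le\frac nk\,C^S(g)$ for all $g$, and $C(g)=C^S(g)$ whenever $\rank g\le k$.
\end{prop}
\begin{proof}
Let $E$ be spanned by a uniformly random set of $k$ coordinate vectors. Perform $M_E$ and multiply the outcome by $n/k$. The result is locally unbiased with covariance $(n/k)I$.

Now suppose that $E$ contains the range of $g$. With probability $1-\delta$, perform $M_E$ and report $x/(1-\delta)$. With probability $\delta$, perform a locally unbiased random measurement and report $(I-\Pi_E)x/\delta$. This is locally unbiased, and its cost is $\tr g/(1-\delta)$. Let $\delta\to0$.
\end{proof}

The main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $2\le k\le n$ and $h=c_0k^2\log^2n$. Then there is an $n$-parameter model with $J=I$ such that:
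\begin{enumerate}
\item[(1)] $[X_i,X_j]\rho=0$ for all $i,j$, and for all $g\ge0$,
\[
C^S(g)=C^H(g)=C^{NH}(g)=\tr g .
\]
\item[(2)] The model is $k$-compatible.
\item[(3)] $\cV_R\subset\cV\subset h^{-1}\cV_R$, and for all $g\ge0$,
\[
h^{-1}(\tr\sqrt g)^2\le C(g)\le(\tr\sqrt g)^2 .
\]
\end{enumerate}
\end{thm}

Taking $g=I$ and using \eqref{chain}, \eqref{randomlimit} and Proposition \ref{prop:k}, we get the size of the worst gap.

\begin{cor}\label{cor:gap}
Over all $n$-parameter models and all weights $g>0$,
\[
\frac{n}{4c_0\log^2n}\le\sup\frac{C(g)}{C^{NH}(g)}\le n .
\]
Over $k$-compatible models, the supremum lies between $n/(c_0k^2\log^2n)$ and $n/k$.
\end{cor}

The states in Theorem \ref{thm:main} are singular, but the gap does not depend on this.

\begin{cor}\label{cor:faithful}
For every $n\ge2$ and $\delta>0$, there is an $n$-parameter model of faithful states, with $J$ a multiple of $I$, such that $C^{NH}(g)\le(1+\delta)C^S(g)$ for all $g$ and
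\[
C(I)\ge\frac{n}{8c_0\log^2n}\,C^{NH}(I).
\]
\end{cor}

Theorem \ref{thm:main} and Corollary \ref{cor:faithful} are proved in \S\ref{sec:model}.

\section{Linear programming approach}\label{sec:lp}
A {\it Lagrange multiplier} for $g$ is a pair $(a,S)$, consisting of a real $n\times n$ matrix and a selfadjoint operator, such that
\[
R(x):=\ip{x}{gx}\rho-\partial_{ax}\rho-S\ge0\qquad(x\in\R^n).
\]
If $M$ is locally unbiased, then $0\le\int\tr R(x)M(dx)=\tr gV(M)-\tr a-\tr S$. Hence, for any $J$,
\begin{equation}\label{dual}
C(g)\ge\tr a+\tr S .
\end{equation}
This is the weak duality of Ref.~1.

The randomness condition requires $X(e)\rho X(e)$ to be the same for all unit vectors $e$. The multiplier used for it in Ref.~1 still works if these operators merely have a common upper bound.

\begin{lem}\label{lem:lp}
Suppose that $X(e)\rho X(e)\le S_0$ for all unit vectors $e$, and that $\tr S_0\le h$. Then $C(g)\ge(\tr\sqrt g)^2/h$ for all $g\ge0$, and $\cV\subset h^{-1}\cV_R$.
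\end{lem}
\begin{proof}
Put $c=\tr\sqrt g/h$, $a=2c\sqrt g$ and $S=-c^2S_0$. Write $\sqrt g\,x=te$ with $|e|=1$. Then
\[
R(x)=\bigl(t-cX(e)\bigr)\rho\bigl(t-cX(e)\bigr)+c^2\bigl(S_0-X(e)\rho X(e)\bigr)\ge0 .
\]
By \eqref{dual}, $C(g)\ge2c\tr\sqrt g-c^2h=(\tr\sqrt g)^2/h$.

Given $V\in\cV$, apply this with $g=V^{-2}$. We get $\tr V^{-1}\ge(\tr V^{-1})^2/h$. Thus $\tr V^{-1}\le h$, which says that $hV\in\cV_R$.
\end{proof}

\section{Compatibility conditions}\label{sec:comp}
\begin{defi}\rm
A family $A_1,\dots,A_n$ of real $s\times r$ matrices is a {\it symmetric system} if
\[
A_i^TA_j=A_j^TA_i,\qquad \tr A_i^TA_j=r\delta_{ij}\qquad(1\le i,j\le n).
\]
We write $A(v)=\sum_iv_iA_i$.
\end{defi}

A symmetric system defines a model on $\C^r\oplus\C^s$ by
\[
\rho=\frac1r\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad
K(\theta)=\frac12\begin{pmatrix}0&-A(\theta)^T\\A(\theta)&0\end{pmatrix},\qquad
\rho_\theta=e^{K(\theta)}\rho\,e^{-K(\theta)} .
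\]
Direct calculation gives
\begin{equation}\label{sld}
X(v)=\begin{pmatrix}0&A(v)^T\\A(v)&0\end{pmatrix},\qquad
\partial_v\rho=\frac{X(v)}{2r},\qquad J=I .
\end{equation}

\begin{lem}\label{lem:nh}
The model of a symmetric system satisfies $[X_i,X_j]\rho=0$ and $C^S(g)=C^H(g)=C^{NH}(g)=\tr g$.
\end{lem}
\begin{proof}
We have $X_iX_j=A_i^TA_j\oplus A_iA_j^T$. The first block is symmetric in $i,j$, so $[X_i,X_j]\rho=0$. Put
\begin{equation}\label{nhpoint}
b=\Bigl\|\sum_iA_i^TA_i\Bigr\|,\qquad Y_i=X_i,\qquad Z_{ij}=A_i^TA_j\oplus b\,\delta_{ij}I .
\end{equation}
The operators $Z_{ij}=Z_{ji}$ are selfadjoint. The block matrix $[A_iA_j^T]_{i,j}$ has norm $b$, so $[Z_{ij}]\ge[Y_iY_j]$. The constraints on $Y_i$ follow from \eqref{sld}. Since $\tr\rho Z_{ij}=\delta_{ij}$, we obtain $C^{NH}(g)\le\tr g$. Now use \eqref{chain}.
\end{proof}

The first step of the next proof is a real form of the fact that operators near the identity are separable. See Ref.~19.

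\begin{lem}\label{lem:compat}
Suppose that a symmetric system satisfies
\begin{equation}\label{neariso}
\|A(v)^TA(v)-I\|\le\frac1{k+1}\qquad(|v|=1).
\end{equation}
Then its model is $k$-compatible.
\end{lem}
\begin{proof}
Fix a subspace $E$ with orthonormal basis $e_1,\dots,e_k$.

Step 1: We decompose $A(v)^TA(w)$ on $E$. The map
\[
\Delta(v,w)=A(v)^TA(w)-\ip vw I
\]
is symmetric and bilinear, and its values are symmetric matrices. For a unit vector $z\in E$, put
\[
T=\sum_{p=1}^k\Delta(e_p,e_p),\qquad Q(z)=I+\tfrac12\bigl((k+2)\Delta(z,z)-T\bigr).
\]
By \eqref{neariso}, $Q(z)\ge0$. Let $dz$ be the uniform probability measure on the unit sphere of $E$. Its fourth moments give, for $v,w\in E$,
\[
k\int\ip zv\ip zw\Delta(z,z)\,dz=\frac{2\Delta(v,w)+\ip vwT}{k+2}.
\]
Therefore $k\int\ip zv\ip zwQ(z)\,dz=A(v)^TA(w)$. Diagonalize $Q(z)$ and apply Carath\'eodory's theorem. We obtain finitely many $z_l\in E$ and unit vectors $u_l\in\R^r$ with
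\begin{equation}\label{sep}
A(v)^TA(w)=\sum_l\ip{z_l}v\ip{z_l}w\,u_lu_l^T\qquad(v,w\in E).
\end{equation}
Taking traces, we get $\sum_lz_lz_l^T=r\Pi_E$.

Step 2: We construct the measurement. Let $(f_l)$ be an orthonormal basis of an auxiliary space, and put $B(v)=\sum_l\ip{z_l}vf_lu_l^T$. By \eqref{sep}, $B(v)^TB(w)=A(v)^TA(w)$ on $E$. So there is a contraction $W$ with $A(v)=WB(v)$ for all $v\in E$. The vectors $\phi_l=Wf_l$ satisfy
\begin{equation}\label{phi}
\sum_l\phi_l\phi_l^T\le I,\qquad A(v)=\sum_l\ip{z_l}v\phi_lu_l^T\quad(v\in E).
\end{equation}
Choose $\eta>0$ with $\eta^2\sum_lu_lu_l^T\le I$, and put
\[
\xi_{l,\pm}=(\pm\eta u_l)\oplus\phi_l,\qquad M_{l,\pm}=\tfrac12\xi_{l,\pm}\xi_{l,\pm}^T .
\]
The sum of these operators is $\eta^2\sum_lu_lu_l^T\oplus\sum_l\phi_l\phi_l^T\le I$. Assign the outcome $\pm z_l/\eta$ to $M_{l,\pm}$, and the outcome $0$ to the remainder. For every $w\in\R^n$,
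\[
\tr\rho M_{l,\pm}=\frac{\eta^2}{2r},\qquad
\tr(\partial_w\rho)M_{l,\pm}=\pm\frac{\eta}{2r}\ip{\phi_l}{A(w)u_l}.
\]
Hence the mean is $0$ and the covariance is $r^{-1}\sum_lz_lz_l^T=\Pi_E$. The derivative of the mean in the direction $w$ lies in $E$. By \eqref{phi}, its inner product with $v\in E$ is
\[
\frac1r\sum_l\ip{z_l}v\ip{\phi_l}{A(w)u_l}=\frac1r\tr A(v)^TA(w)=\ip vw .
\]
So this derivative is $\Pi_Ew$, as Definition \ref{def:k} requires.
\end{proof}

\section{$n$-parameter model}\label{sec:model}
Symmetric systems satisfying \eqref{neariso} are easy to find if $s=nr$: take isometries with orthogonal ranges. The difficulty is to make $s/r$ small, since this ratio controls $\tr S_0$ in Lemma \ref{lem:lp}.

\begin{thm}\label{thm:matrix}
There is an absolute constant $c_1$ such that, for all $2\le k\le n$, there is a symmetric system of $n$ matrices that satisfies \eqref{neariso} and
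\[
s\le c_1\,r\,k^2\log^2n .
\]
\end{thm}
The proof is given in Appendix \ref{app:proof}.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:faithful}]
Take the model of the system in Theorem \ref{thm:matrix}, and put $c_0=2c_1$. Lemmas \ref{lem:nh} and \ref{lem:compat} give (1) and (2). By \eqref{neariso}, $\|A(e)\|^2\le2$ for unit vectors $e$. Thus
\[
X(e)\rho X(e)=0\oplus\frac1rA(e)A(e)^T\le S_0:=0\oplus\frac2rI_s,\qquad \tr S_0=\frac{2s}r\le h .
\]
Lemma \ref{lem:lp} and \eqref{randomlimit} give (3).

For the corollary, take $k=2$. Put $\rho^\epsilon=(1-\epsilon)\rho+\epsilon(0\oplus I_s/s)$, and consider the faithful model $\rho^\epsilon+\sum_i\theta_i\partial_i\rho$. Its SLDs are $X_i/(1-\epsilon+\epsilon r/s)$, so
\[
C^S(g)=(1-\epsilon+\epsilon r/s)\tr g .
\]
The point \eqref{nhpoint} remains feasible, so $C^{NH}(g)\le(1-\epsilon+\epsilon b)\tr g$. Since $\rho^\epsilon\ge(1-\epsilon)\rho$, the multiplier of Lemma \ref{lem:lp}, multiplied by $1-\epsilon$, is a Lagrange multiplier for the new model. Hence $C(I)\ge(1-\epsilon)n^2/h$. The claims follow for small $\epsilon$.
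\end{proof}

Theorem \ref{thm:matrix} has a consequence outside estimation theory. States with positive partial transpose (PPT) can be far from separable in trace norm, and their Schmidt number can be proportional to the local dimension. See Refs.~20, 21. The following shows that their entanglement of formation $E_F$ and relative entropy of entanglement $E_R$ can be close to the maximum $\log n$. We write $F(\sigma,\tau)=(\tr|\sqrt\sigma\sqrt\tau|)^2$.

\begin{cor}\label{cor:ppt}
For $2\le k\le n$, there are an integer $r$ and a state $\sigma$ on $\C^n\otimes\C^r$, invariant under partial transposition, such that:
\begin{enumerate}
\item[(1)] $F(\sigma,\tau)\le c_0k^2\log^2n/n$ for every separable state $\tau$.
\item[(2)] $(P\otimes I)\sigma(P\otimes I)$ is separable for every projection $P$ of rank at most $k/2$.
\end{enumerate}
In particular, for $k=2$,
\[
E_F(\sigma)\ge E_R(\sigma)\ge\log n-2\log\log n-\log(4c_0).
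\]
\end{cor}
\begin{proof}
Put $\sigma=(nr)^{-1}\sum_{i,j}|i\rangle\langle j|\otimes A_i^TA_j$. This is a state of rank at most $s$, equal to its partial transpose. For a complex unit vector $v=v'+\sqrt{-1}\,v''$, symmetry gives
\[
A(v)^*A(v)=A(v')^TA(v')+A(v'')^TA(v'')\le2I .
\]
Hence $\tr\sigma\tau\le2/(nr)$ for separable $\tau$. By the Cauchy-Schwarz inequality,
\[
F(\sigma,\tau)\le(\rank\sigma)\tr\sigma\tau\le\frac{2s}{nr}.
\]
This proves (1). The range of $P$ lies in the complexification of a real $k$-dimensional subspace, so (2) follows from \eqref{sep}. The last claim uses the standard inequalities $E_F\ge E_R$ and $D(\sigma\|\tau)\ge-\log F(\sigma,\tau)$.
\end{proof}

\section{Conclusions}
We have determined, up to a factor $\log^2n$, how far the Nagaoka-Hayashi bound can lie below the attainable Cram\'er-Rao type bound. In the worst case it is essentially no more informative than the SLD bound, and the random measurement is essentially optimal. This persists when every submodel with polylogarithmically many parameters attains the SLD bound exactly.

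Three questions remain. We do not know whether the logarithms in Corollary \ref{cor:gap} are needed. We do not know whether $k^2$ can be lowered to $k$. Finally, our Hilbert spaces are finite dimensional but very large, and we do not know the largest gap in dimension polynomial in $n$.

\bigskip\noindent{\LARGE\bf Appendices}
\appendix
\section{Orthogonal pairs in the cube}\label{app:cube}
Fix an even integer $L\ge2$, and put
\[
D=300L^2,\qquad\Omega=\{-1,1\}^D .
\]
Expectations and the norms $\|f\|_p$ refer to the uniform measure on $\Omega$. For a real function $f$, let $W_j(f)=\sum_{|S|=j}\hat f(S)^2$ be its Fourier weight at level $j$. For independent $x,y\in\Omega$, put
\begin{equation}\label{kappa}
\kappa:=\tfrac12\Pr[\ip xy=0]=\tfrac12\binom D{D/2}2^{-D}\ge\frac1{2\sqrt{2D}} .
\end{equation}

We use Bonami's inequality: a polynomial $p$ of degree $j$ on $\Omega$ satisfies $\|p\|_q\le(q-1)^{j/2}\|p\|_2$ for $q\ge2$. The first lemma is its standard consequence, the level-$j$ inequality. See Ref.~22, Chapter 9.

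\begin{lem}\label{lem:level}
If $\|f\|_2^2\le e^\lambda\|f\|_1^2$ and $1\le j\le\lambda$, then both $W_j(f)$ and $W_{D-j}(f)$ are at most $(2e\lambda/j)^j\|f\|_1^2$.
\end{lem}
\begin{proof}
Let $q=2\lambda/j$, with conjugate exponent $q'$. By H\"older's inequality,
\[
\|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le e^{j/2}\|f\|_1 .
\]
Pairing $f$ with its part of degree $j$ and applying Bonami's inequality, we get $W_j(f)\le q^j\|f\|_{q'}^2$. For $W_{D-j}$, multiply $f$ by $x_1\cdots x_D$.
\end{proof}

\begin{lem}\label{lem:one}
Every real function $f$ on $\Omega$ satisfies
\[
\bigl|\E_x f(x)x\bigr|^2\le2eL\bigl(\|f\|_1^2+e^{-L}\|f\|_2^2\bigr).
\]
\end{lem}
\begin{proof}
The left side is $W_1(f)$. If $\|f\|_2^2\le e^L\|f\|_1^2$, use Lemma \ref{lem:level} with $\lambda=L$. Otherwise $\|f\|_2^2=e^\lambda\|f\|_1^2$ for some $\lambda>L$. Then $W_1(f)\le2e\lambda e^{-\lambda}\|f\|_2^2\le2eLe^{-L}\|f\|_2^2$.
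\end{proof}

\begin{lem}\label{lem:orth}
Every nonnegative function $f$ on $\Omega$ satisfies
\[
\E_{x,y}\bigl[f(x)f(y)\mathbf 1_{\ip xy=0}\bigr]\ge\kappa\bigl(\|f\|_1^2-e^{-L}\|f\|_2^2\bigr).
\]
\end{lem}
\begin{proof}
The left side is nonnegative. So we may assume that $\E f=\|f\|_1=1$ and $\|f\|_2^2\le e^L$. Let $z$ be uniform among the points of $\Omega$ with coordinate sum $0$, and put $\beta_j=\E z_1\cdots z_j$. The left side equals
\[
2\kappa\sum_{j=0}^D\beta_jW_j(f),
\]
so it suffices to show that this sum is at least $1/2$.

We have $\sum_j\binom Dj\beta_jt^j=(1-t^2)^{D/2}$. Hence $\beta_j=0$ for odd $j$. Since $4$ divides $D$, we have $\beta_{D-j}=\beta_j$. For even $j\le D/2$,
\[
|\beta_j|=\prod_{i=1}^{j/2}\frac{2i-1}{D-2i+1}\le\Bigl(\frac{2j}D\Bigr)^{j/2},
\]
and the product decreases with $j$ in this range.

The level $j=0$ contributes $1$, and the level $j=D$ contributes a nonnegative amount. For even $j$ with $2\le j\le L$, Lemma \ref{lem:level} gives
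\[
|\beta_j|W_j(f)\le\Bigl(\frac{8e^2L^2}{jD}\Bigr)^{j/2}\le10^{-j/2}.
\]
The same holds at level $D-j$. Together these levels contribute at most $2/9$ in absolute value. For $L<j<D-L$, we have $|\beta_j|\le|\beta_L|\le(150L)^{-L/2}\le e^{-2L}$. These levels contribute at most $e^{-2L}\|f\|_2^2\le e^{-2}$. Finally, $1-2/9-e^{-2}>1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:matrix}}\label{app:proof}
Let $L$ be the least even integer with $e^L\ge2n$, and take $D$, $\Omega$ and $\kappa$ from Appendix \ref{app:cube}. Then $D=O(\log^2n)$. All Hilbert spaces in this appendix are real.

\subsection{A right-angled Coxeter group}
For $x,y\in\Omega$, put $q_{xy}=1$ if $\ip xy\ne0$, and $q_{xy}=0$ otherwise. Indices $\mu=(i,x)$ and $\nu=(j,y)$ range over $\{1,\dots,n\}\times\Omega$. Let $G$ be the group with generators $\gamma_\mu$ and relations
\[
\gamma_\mu^2=1,\qquad \gamma_{(i,x)}\gamma_{(j,y)}=\gamma_{(j,y)}\gamma_{(i,x)}\quad\text{if }q_{xy}=1 .
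\]
Write $|w|$ for the word length, and put $\Desc(w)=\{\mu:|\gamma_\mu w|<|w|\}$. We use the following standard facts about Coxeter groups. See Ref.~23, Chapters 4 and 6.
\begin{enumerate}
\item[(a)] $|\gamma_\mu w|=|w|\pm1$. Every element of $\Desc(w)$ occurs in every reduced word for $w$.
\item[(b)] The generators indexed by $\Desc(w)$ generate a finite group. In our case, this means that $q_{xy}=1$ whenever $(i,x),(j,y)\in\Desc(w)$.
\item[(c)] If $H$ is generated by some of the generators, each coset $Hw$ has a shortest element $w_0$, and $|uw_0|=|u|+|w_0|$ for $u\in H$.
\item[(d)] $G$ is finitely generated and linear. By Malcev's theorem, it is therefore residually finite.
\end{enumerate}

Let $\gamma_\mu$ act on $\ell^2(G)$ by left multiplication. Define $d_\mu\delta_w=\delta_{\gamma_\mu w}$ if $\mu\in\Desc(w)$, and $d_\mu\delta_w=0$ otherwise. Let $P_\ell$ be the projection onto the functions supported on $\{w:|w|\le\ell\}$.

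\begin{lem}\label{lem:rel}
We have $\gamma_\mu=d_\mu+d_\mu^T$ and
\[
d_\mu d_\mu^T=I-d_\mu^Td_\mu,\qquad
d_\mu d_\nu^T=q_{xy}\,d_\nu^Td_\mu\quad(\mu\ne\nu),\qquad
\sum_\mu\|d_\mu P_\ell\psi\|^2\le\ell\|\psi\|^2 .
\]
\end{lem}
\begin{proof}
The first two identities follow from (a). So does the inequality, because $\sum_\mu d_\mu^Td_\mu$ multiplies $\delta_w$ by the cardinality of $\Desc(w)$, which is at most $|w|$.

Let $\mu\neq\nu$. If $d_\mu d_\nu^T\delta_w\ne0$, then $\mu,\nu\in\Desc(\gamma_\nu w)$, and $q_{xy}=1$ by (b). If $q_{xy}=1$, then $\gamma_\mu$ and $\gamma_\nu$ generate a group of order four. By (c), the operators $d_\mu$ and $d_\nu$ act on each of its cosets as the lowering operators of the two factors of $\R^2\otimes\R^2$. Hence $d_\mu$ commutes with $d_\nu^T$.
\end{proof}

Define $\mathcal A_i:\ell^2(G)\to\R^D\otimes\ell^2(G)$ by
\begin{equation}\label{defA}
\mathcal A_i=2^{-D/2}\sum_{x\in\Omega}\frac{x}{\sqrt D}\otimes\gamma_{(i,x)} .
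\end{equation}
Then
\begin{equation}\label{AA}
\mathcal A_i^T\mathcal A_j=2^{-D}\sum_{x,y}\frac{\ip xy}D\,\gamma_{(i,x)}\gamma_{(j,y)}=\mathcal A_j^T\mathcal A_i ,
\end{equation}
because in each term either the coefficient vanishes or the two generators commute. Also $\ip{\delta_1}{\mathcal A_i^T\mathcal A_j\delta_1}=\delta_{ij}$.

\subsection{The norm estimate}
\begin{lem}\label{lem:norm}
If $|v|=1$ and $\ell\le e^L$, then $\|\mathcal A(v)P_\ell\|\le1+\sqrt2$.
\end{lem}
\begin{proof}
For a unit vector $\psi=P_\ell\psi$ and $w\in G$, define two functions on $\Omega$ by
\[
f_w(x)=2^{D/2}\sum_iv_i\,(d_{(i,x)}\psi)(w),\qquad
\bar f_w(x)=2^{D/2}\sum_i|v_i|\,(d_{(i,x)}|\psi|)(w).
\]
Here $|\psi|$ is the pointwise absolute value, so $|f_w|\le\bar f_w$. By the Cauchy-Schwarz inequality in $i$ and Lemma \ref{lem:rel},
\begin{equation}\label{number}
\sum_w\|\bar f_w\|_2^2\le\sum_\mu\bigl\|d_\mu|\psi|\bigr\|^2\le\ell .
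\end{equation}

Step 1: We bound the auxiliary operator
\[
\alpha=2^{-D/2}\sum_{i,x}|v_i|\,d_{(i,x)} .
\]
It has nonnegative matrix entries, and $(\alpha|\psi|)(w)=\|\bar f_w\|_1$. Put $\Lambda_\ell=\|\alpha P_\ell\|^2$. Since $\alpha$ lowers the length by exactly one, $\Lambda_0=0$ and $\Lambda_{\ell+1}=\|\alpha^TP_\ell\|^2$. To compute this norm, it suffices to consider $\psi\ge0$.

Expand $\ip\psi{\alpha\alpha^T\psi}$ by Lemma \ref{lem:rel}. The terms with $\mu=\nu$ sum to at most $1$. In the other terms, replace $d_\mu d_\nu^T$ by $q_{xy}d_\nu^Td_\mu$. Then add the corresponding terms with $\mu=\nu$, which are nonnegative. This gives
\[
\|\alpha^T\psi\|^2\le1+\sum_w\E_{x,y}\bigl[q_{xy}\bar f_w(x)\bar f_w(y)\bigr].
\]
By Lemma \ref{lem:orth} and \eqref{number}, the right side is at most
\[
1+(1-\kappa)\sum_w\|\bar f_w\|_1^2+\kappa e^{-L}\sum_w\|\bar f_w\|_2^2
\le1+(1-\kappa)\Lambda_\ell+\kappa .
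\]
Thus $\Lambda_{\ell+1}\le1+\kappa+(1-\kappa)\Lambda_\ell$ for $\ell\le e^L$. By induction,
\begin{equation}\label{Lambda}
\Lambda_\ell\le\kappa^{-1}+1\qquad(\ell\le e^L).
\end{equation}

Step 2: Write $\mathcal A(v)=\mathcal A^-+\mathcal A^+$, where $\mathcal A^-$ and $\mathcal A^+$ are obtained by replacing each $\gamma_\mu$ by $d_\mu$ and $d_\mu^T$ respectively. Now $\psi$ may have arbitrary signs. We have $(\mathcal A^-\psi)(w)=D^{-1/2}\,\E_xf_w(x)x$. By Lemma \ref{lem:one}, \eqref{number}, \eqref{Lambda} and \eqref{kappa},
\[
\|\mathcal A^-\psi\|^2\le\frac{2eL}D(\Lambda_\ell+1)\le\frac{2eL}D\bigl(2\sqrt{2D}+2\bigr)\le1 .
\]
The last inequality uses $D=300L^2$ and $L\ge2$.

Step 3: We have
\[
\|\mathcal A^+\psi\|^2=2^{-D}\sum_{\mu,\nu}v_iv_j\frac{\ip xy}D\,\ip\psi{d_\mu d_\nu^T\psi}.
\]
Since $\ip xyq_{xy}=\ip xy$, each term with $\mu\ne\nu$ is unchanged when $d_\mu d_\nu^T$ is replaced by $d_\nu^Td_\mu$. For $\mu=\nu$, the coefficient is nonnegative and $d_\mu d_\mu^T\le I+d_\mu^Td_\mu$. Hence
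\[
\|\mathcal A^+\psi\|^2\le1+\|\mathcal A^-\psi\|^2\le2 .
\]
Steps 2 and 3 together prove the lemma.
\end{proof}

\subsection{Passing to finite dimension}
\begin{lem}\label{lem:finite}
There is a symmetric system $B_1,\dots,B_n$ of $s_0\times r$ matrices with $r\ge n$, $s_0\le2Dr$, and $\|B(v)\|^2\le2880$ for $|v|=1$.
\end{lem}
\begin{proof}
By (d), there is a finite quotient $\Gamma$ of $G$ in which no nontrivial element of length at most $2n$ becomes the identity. Define $\tilde A_i:\ell^2(\Gamma)\to\R^D\otimes\ell^2(\Gamma)$ by \eqref{defA}, using the regular representation of $\Gamma$. The identity \eqref{AA} holds exactly for $\tilde A_i$. Let $\tau$ be the normalized trace on $\ell^2(\Gamma)$, and put $\omega(v)=\tilde A(v)^T\tilde A(v)$.

Let $|v|=1$ and $1\le p\le n$. The expansion of $\omega(v)^p$ contains only words of length at most $2n$. So its normalized trace can be computed in $G$, where these words send $\delta_1$ into the range of $P_{2n}$. Since $2n\le e^L$, Lemma \ref{lem:norm} gives
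\begin{equation}\label{moments}
\tau(\omega(v)^p)=\bigl\langle\delta_1,\bigl(P_{2n}\mathcal A(v)^T\mathcal A(v)P_{2n}\bigr)^p\delta_1\bigr\rangle\le6^p,
\qquad\tau(\omega(v))=1 .
\end{equation}

Choose a $\frac12$-net $\mathcal N$ of the unit sphere of $\R^n$ with at most $5^n$ points, and put $T=\sum_{v\in\mathcal N}\omega(v)^n$. Then $\tau(T)\le30^n$. Let $P$ be the spectral projection of $T$ for the interval $[0,144\cdot30^n]$. By Markov's inequality, $\tau(I-P)\le1/144$.

For $v\in\mathcal N$ and a unit vector $u$ in the range of $P$, Jensen's inequality gives
\[
\ip u{\omega(v)u}\le\ip u{Tu}^{1/n}\le30\cdot144^{1/n}\le360 .
\]
Since $v\mapsto\tilde A(v)P$ is linear, $\|\tilde A(v)P\|^2\le4\cdot360$ for every unit vector $v$. By \eqref{moments} and the Cauchy-Schwarz inequality, we also have
\[
\tau(P\omega(v))\ge1-\sqrt{\tau(I-P)\,\tau(\omega(v)^2)}\ge\tfrac12 .
\]

Put $r=\rank P$, so that $|\Gamma|/2\le r\le|\Gamma|$. The real symmetric matrix $N_{ij}=r^{-1}\tr P\tilde A_i^T\tilde A_j$ satisfies $N\ge\frac12I$. Let $B(v)$ be the restriction of $\tilde A(N^{-1/2}v)$ to the range of $P$. Restriction and linear changes of parameters preserve the identity \eqref{AA}, and $\tr B_i^TB_j=r\delta_{ij}$. The number of rows is $D|\Gamma|\le2Dr$, and $\|B(v)\|^2\le2880|v|^2$. Tensoring all $B_i$ with an identity matrix, we may assume that $r\ge n$.
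\end{proof}

\subsection{Averaging}
It remains to obtain \eqref{neariso}. We use the net argument familiar from the randomization of quantum states. See Ref.~24.

Let $U_1,\dots,U_m$ be independent Haar orthogonal $r\times r$ matrices. Define $A(v)$ by stacking the $m$ blocks $m^{-1/2}B(v)U_t$. Then
\[
A(v)^TA(w)=\frac1m\sum_{t=1}^mU_t^TB(v)^TB(w)U_t .
\]
So $A$ is a symmetric system, with $s=ms_0\le2mDr$.

Fix unit vectors $v\in\R^n$ and $u\in\R^r$. On the unit sphere of $\R^r$, the function $y\mapsto|B(v)y|^2$ has mean $1$ and Lipschitz constant at most $5760$. By L\'evy's concentration inequality, its deviation from the mean is subgaussian with variance parameter $O(1/r)$. The number $|A(v)u|^2$ is the average of $m$ independent copies of this variable. Hence, for an absolute constant $c_2>0$,
\[
\Pr\Bigl[\bigl||A(v)u|^2-1\bigr|>\frac1{4(k+1)}\Bigr]\le2\exp\Bigl(-\frac{c_2\,mr}{(k+1)^2}\Bigr).
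\]

Choose $\frac14$-nets of the two unit spheres, with at most $9^n$ and $9^r$ points. Since $n\le r$, there are at most $81^r$ pairs. For $m=\lceil6(k+1)^2/c_2\rceil$, the total failure probability is at most $2\cdot81^re^{-6r}<1$. Fix a choice of $U_1,\dots,U_m$ for which no pair fails.

The supremum of the absolute value of a quadratic form on a unit sphere is at most twice its maximum on a $\frac14$-net. Apply this to $|A(v)u|^2-|v|^2|u|^2$, once in $u$ and once in $v$. We obtain
\[
\|A(v)^TA(v)-I\|\le\frac1{k+1}\qquad(|v|=1),
\]
which is \eqref{neariso}. Finally, $s/r\le2mD=O(k^2\log^2n)$. This proves Theorem \ref{thm:matrix}. \hfill$\Box$

\bigskip\noindent{\Large\bf References}\par\medskip
\begingroup\parindent0pt\parskip3pt
$^1$ M. Hayashi, ``A linear programming approach to attainable Cram\'er-Rao type bounds and randomness condition,'' arXiv:quant-ph/9704044 (1997); Part II, arXiv:quant-ph/0102120.

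$^2$ K. Yamagata, ``An attainable Gill-Massar-type bound for spin-factor models,'' arXiv:2609.23020 (2026).

$^3$ A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory} (North-Holland, Amsterdam, 1982).

$^4$ H. Nagaoka, Trans. Jap. Soc. Ind. Appl. Math. {\bf 1}, 305 (1991) (in Japanese).

$^5$ L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, npj Quantum Inf. {\bf 7}, 110 (2021).

$^6$ A. Das, L. O. Conlon, J. Suzuki, S. K. Yung, P. K. Lam and S. M. Assad, Quantum {\bf 9}, 1867 (2025).

$^7$ K. Matsumoto, J. Phys. A {\bf 35}, 3111 (2002).

$^8$ J. Yang, S. Pang, Y. Zhou and A. N. Jordan, Phys. Rev. A {\bf 100}, 032104 (2019).

$^9$ S. Imai, J. Yang and L. Pezz\`e, ``Hierarchy of saturation conditions for multiparameter quantum metrology bounds,'' arXiv:2602.12097 (2026).

$^{10}$ M. Hayashi and Y. Ouyang, Quantum {\bf 7}, 1094 (2023).

$^{11}$ ``Exact precision limits in two-parameter quantum estimation via the Peres-Horodecki criterion,'' arXiv:2612.50006.

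$^{12}$ L. O. Conlon {\it et al.}, ``Deciding the attainability of the multiparameter quantum Fisher information is NP-hard,'' arXiv:2609.35975 (2026).

$^{13}$ M. B. Hastings and R. O'Donnell, ``Optimizing strongly interacting fermionic Hamiltonians,'' Proc. STOC (2022); Z.-P. Xu, R. Schwonnek and A. Winter, PRX Quantum {\bf 5}, 020318 (2024).

$^{14}$ P. Hrube\v{s}, ``A subquadratic upper bound on sum-of-squares composition formulas,'' Proc. CCC (2024).

$^{15}$ U. Feige, Combinatorica {\bf 17}, 79 (1997).

$^{16}$ P. Frankl and V. R\"odl, Trans. Amer. Math. Soc. {\bf 300}, 259 (1987).

$^{17}$ B. Collins and A. Miyagawa, ``Operator-valued Khintchine inequality for $\epsilon$-free semicirculars,'' preprint.

$^{18}$ M. Bo\.zejko and R. Speicher, Math. Ann. {\bf 300}, 97 (1994).

$^{19}$ L. Gurvits and H. Barnum, Phys. Rev. A {\bf 66}, 062311 (2002).

$^{20}$ S. Beigi and P. W. Shor, J. Math. Phys. {\bf 51}, 042202 (2010).

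$^{21}$ M. Huber, L. Lami, C. Lancien and A. M\"uller-Hermes, Phys. Rev. Lett. {\bf 121}, 200503 (2018).

$^{22}$ R. O'Donnell, {\it Analysis of Boolean Functions} (Cambridge University Press, 2014).

$^{23}$ M. W. Davis, {\it The Geometry and Topology of Coxeter Groups} (Princeton University Press, 2008).

$^{24}$ P. Hayden, D. Leung, P. W. Shor and A. Winter, Commun. Math. Phys. {\bf 250}, 371 (2004); G. Aubrun and S. J. Szarek, {\it Alice and Bob Meet Banach} (American Mathematical Society, 2017).
\par\endgroup
\end{document}
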